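# Nearest Neighbor Likelihoods with a Nugget Create Spurious Boundaries in Soft Partitioned Gaussian Process Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The soft partitioned Gaussian process model of Luo, Sang, and Mallick is made scalable by using $m$ reference knots and conditioning each observation on $q$ nearest neighbors. We show that this conditioning, when applied to noisy responses, produces false partitions. We consider $n$ random locations in the unit square, a piecewise Lipschitz field that is nonzero almost everywhere, constant noise variance, and smooth local covariances with bounded parameters. Suppose the knots form a grid with $m\to\infty$ and $m\le n$, soft assignment uses at least two knots, and $q\to\infty$ with $q^3\log^2n=o(n)$. Then the posterior boundary fills a positive fraction of the domain, even when the truth has no boundary, and the exact scale at which it does so is $\max\{m^{-1/2},(q/n)^{1/2}\}$. For fixed $q$, with grid knots or knots at the data, the partition is inconsistent unless the squared field is constant on every true subregion. With the exact likelihood and a penalty on the number of clusters, neither failure occurs on grid knots for stationary fields drawn from the prior.

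**KEYWORDS**
Critical percolation; Locally stationary models; Posterior inconsistency; Random spanning trees; Vecchia approximation

## 1. Introduction

Partitioned Gaussian process (GP) models describe a heterogeneous spatial field by a few stationary pieces. The fitted partition is often read as a finding in its own right, such as a map of geological or climatic regimes. For large datasets, the likelihood of each piece is commonly replaced by the approximation of Vecchia (1988), also known as the nearest neighbor GP (NNGP; Datta et al. 2016). Its error depends on the partition, which raises three questions: (i) Does the posterior still find the true subregions? (ii) If not, what does it find? (iii) Can more knots or more neighbors repair it?

Partitions have been modeled by Voronoi cells (Kim, Mallick, and Holmes 2005), binary trees (Gramacy and Lee 2008), and random spanning trees. Luo, Sang, and Mallick (2023), hereafter LSM, built the soft partitioned GP (SPGP) on the last of these. They studied posterior concentration of the conditional density under the exact likelihood, and used an NNGP with 15 neighbors in their simulations. Ye and Ma (2026) combined Vecchia likelihoods with binary trees. Huang and Sang (2025) proved partition consistency for a spanning tree prior in clustered linear regression, where no likelihood approximation is needed. For a single GP, Zhang, Tang, and Banerjee (2021) gave conditions under which Vecchia estimation without a nugget retains the usual limit law, and Allison, Maciazek, and Stephenson (2026) analyzed nearest neighbor prediction. Distant neighbors are known to help (Stein, Chi, and Welty 2004), and noise is known to degrade the approximation (Katzfuss and Guinness 2021). We are not aware of an earlier result that identifies its effect on a posterior partition.

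We answer the three questions for the response NNGP (Finley et al. 2019), which approximates the covariance including the nugget. Under the assumptions of Section 2.4, the approximation removes the leading-order cost of a false boundary. The noise still favors some false boundaries over others, and the spanning tree prior is flexible enough to follow it. For grid knots, soft assignment, and a diverging number of neighbors that is $o\{(n/\log^2n)^{1/3}\}$, we determine the exact scale of the resulting boundary. For a fixed number of neighbors, we show that the likelihood rewards splitting the field according to its magnitude. These results limit how far the guarantees for the SPGP can be extended to partition recovery with a fast likelihood.

Section 2 specifies the model and states the results. Section 3 explains the mechanisms and their computational consequences, and Section 4 discusses what remains open. All proofs are in the supplementary sections that follow.

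## 2. Soft Partitioned Models with Nearest Neighbor Likelihoods

### 2.1. Notations

Responses $y_1,\dots,y_n$ are observed at $\mathcal S=\{s_1,\dots,s_n\}\subset\mathcal D=[0,1]^2$. The $m$ reference knots $\mathcal S^*$ are the vertices of a connected graph with edge set $\mathcal E$. A partition $\pi$ of the knots is *contiguous* if each cluster induces a connected subgraph. The cluster labels of the observations are $z=(z_1,\dots,z_n)$.

The boundary $\partial\pi$ is the union of the sides shared by Voronoi cells of knots in different clusters. We measure its extent at scale $t$ by
$$\mathcal A_\pi(t)=\text{area}\{s\in\mathcal D:\operatorname{dist}(s,\partial\pi)\le t\}.$$
For comparison, the $t$-neighborhood of a fixed curve of finite length has area $O(t)$. We write $d(z,z')$ for the smallest fraction of observations whose deletion makes the partitions defined by $z$ and $z'$ agree.

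### 2.2. The Soft Partition Prior

We use the prior of LSM. Edges receive independent uniform weights, and $\mathcal T$ is the minimum spanning tree. The number of clusters satisfies $\mathbb P(k=j)\propto(1-\kappa)^j$ for $1\le j\le\bar k$, with $\kappa\in[0,1)$ fixed. Removing $k-1$ uniformly chosen edges of $\mathcal T$ gives $\pi$.

Each observation then independently copies the label of one of its $L$ nearest knots, chosen with uniform or inverse distance weights. Here $L$ is fixed, and an observation located at a knot takes that knot's label.

### 2.3. The Nearest Neighbor Likelihood

Cluster $j$ has mean zero and covariance $\sigma_j^2R_{\phi_j}(s,s')+\tau_j^2\mathbb 1(s=s')$, where $R_\phi$ is a correlation function. Put $\theta_j=(\sigma_j^2,\tau_j^2,\phi_j)$. Let $N_i(z)$ index the $q$ locations nearest to $s_i$ among $\{s_l:l<i,\ z_l=z_i\}$, or all of them if there are fewer than $q$. The likelihood is
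$$\tilde p(y\mid z,\theta_1,\dots,\theta_k)=\prod_{i=1}^n p_{\theta_{z_i}}\{y_i\mid y_{N_i(z)}\},\tag{1}$$
where $p_\theta$ denotes the Gaussian conditional density.

Equation (1) applies the NNGP to every local likelihood in LSM's equation (14a). Their main text does not specify an NNGP variant, and our results concern this one. We write $\Pi$ for the prior, $\widetilde\Pi_n$ for the posterior under (1), and $\Pi_n$ for the exact posterior.

### 2.4. Theoretical Properties

We first describe the truth, which is allowed to have a single subregion.

*Assumption T.* We have $y_i=w^*(s_i)+\varepsilon_i$ with iid $\mathrm N(0,\tau^{*2})$ errors independent of the design. The domain is partitioned into finitely many subregions $\mathcal D_j^*$ of positive area. The union $\mathcal B^*$ of their boundaries can be covered by $C/t$ discs of radius $t$ for every $t\le1$. The function $w^*$ is Lipschitz on each subregion and nonzero almost everywhere.

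The true labels are denoted by $z^*$.

*Assumption SD.* The locations are sampled independently from a density $p_s$ bounded away from zero and infinity. They are then numbered by any rule that does not use the responses or the partition, such as coordinate or random ordering.

*Assumption P.* The $\theta_j$ are iid and independent of the partition. The pair $(\sigma^2,\tau^2)$ is supported on $(0,b)\times(a,b)$ and has a positive continuous density there, where $0<a<\tau^{*2}<b$ and $\sup w^{*2}<b$. Uniformly over the prior support, $1-R_\phi(s,s')\le C|s-s'|^2$.

The last condition holds for isotropic or anisotropic Matérn correlations with fixed smoothness $\nu>1$ and ranges bounded away from zero. We consider two choices of knots, the second being the one in LSM's theory.

*Assumption G1.* The knots are the centers of a $\sqrt m\times\sqrt m$ grid of squares, with edges between horizontal and vertical neighbors. We have $\bar k\le m\le n$, $\bar k\to\infty$, and $\bar k=O(\sqrt{n\log n})$.

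*Assumption G2.* We have $\mathcal S^*=\mathcal S$ and $\bar k\asymp\sqrt{n\log n}$. The edges are all pairs, or all Delaunay edges, of length at most $\gamma$. Here $\gamma\asymp\sqrt{\log n/n}$ exceeds the longest edge of the Euclidean minimum spanning tree.

Our main result identifies the scale of the posterior boundary as
$$h_n=\max\{m^{-1/2},(q/n)^{1/2}\}.$$

*Theorem 1 (Space-filling boundaries).* Suppose Assumptions T, SD, P, and G1 hold, $L\ge2$, $q\to\infty$, and $q^3\log^2n=o(n)$. There is a constant $c_0>0$, not depending on the sequences $m$, $q$, or $t_n$, such that the following hold.

(i) If $t_n/h_n\to\infty$, then with probability tending to one,
$$\widetilde\Pi_n\{\mathcal A_\pi(t_n)\le c_0\}\le e^{-c_0n/q}.$$

(ii) If $t_n/h_n\to0$, then $\widetilde\Pi_n\{\mathcal A_\pi(t_n)>\epsilon\}\to0$ in probability for every $\epsilon>0$.

Since $h_n\to0$, part (i) places a fixed fraction of the domain within a vanishing distance of a fitted boundary. Refining the grid beyond $n/q$ knots does not change the scale.

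The next theorem treats a fixed number of neighbors. We say that a quantity tends to zero *under a posterior* if, for every $\epsilon>0$, the posterior probability that its absolute value exceeds $\epsilon$ tends to zero in probability.

*Theorem 2 (Inconsistency for fixed $q$).* Suppose Assumptions T, SD, and P hold and $q\ge1$ is fixed.

(i) Assume G1 or G2, and let $L\ge1$. If $w^{*2}$ is not almost everywhere constant on some subregion, then $\widetilde\Pi_n\{d(z,z^*)\le\epsilon_n\}\to0$ in probability for every sequence $\epsilon_n\to0$.

(ii) Assume G1, $m=o(n)$, and $L=1$. Then, under $\widetilde\Pi_n$,
$$\frac1n\sum_{i=1}^n\left|\sigma^2_{z_i}-w^*(s_i)^2\right|\longrightarrow0.$$
If every level set of $|w^*|$ has zero area, then the share of observations in the largest cluster and the adjusted Rand index of $z$ and $z^*$ also tend to zero.

The following benchmark shows that the approximation is responsible for these failures.

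*Proposition 1 (Exact likelihood).* Assume SD, G1, and $\kappa>0$. Let the local prior have the form in Assumption P, with Matérn correlations of smoothness $\nu>1$. Draw $(w^*,\tau^*)$ from the one-cluster prior, conditioned on $\sup w^{*2}<b$. Then $d(z,z^*)\to0$ under $\Pi_n$, and $\mathcal A_\pi(t_n)\to0$ under $\Pi_n$ for every $t_n\to0$. Almost every such draw satisfies the conditions on the truth in Theorems 1 and 2(i).

## 3. Computational Implications

### 3.1. Why False Boundaries Appear

In the range of $q$ considered, the field is nearly constant over a typical neighbor set. Each factor in (1) therefore predicts $y_i$ by a shrunken average of $q$ responses. For large $q$, this loses about $1/(2q)$ in log likelihood relative to knowing $w^*$.

A false boundary changes which responses are averaged but not how many. It leaves the leading expected loss unchanged while altering the random part. Informally, on a square of side $K\sqrt{q/n}$, a choice between two boundaries gains an amount that grows with $K$. Critical percolation bounds the prior cost of that choice uniformly in $K$ and in the mesh. For large fixed $K$, making such choices everywhere gains order $n/q$. On coarse grids, the soft labels supply the choices instead.

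This comparison is in the spirit of Imry and Ma (1975). It is also related to the finding of Grünwald and van Ommen (2017) that, under misspecification, a mixture of poor models can outperform the best single model.

For fixed $q$, the amount of shrinkage matters as well. The best local value is obtained at $\sigma^2=w^*(s)^2$, so splitting along contours of $|w^*|$ gains order $n$.

### 3.2. A Lower Bound on the Number of Neighbors

The two theorems combine into a necessary condition for the behavior in Proposition 1.

*Corollary 1.* Suppose Assumptions T, SD, P, and G1 hold, $L\ge2$, and $w^{*2}$ is not almost everywhere constant on some subregion. If, under $\widetilde\Pi_n$, $d(z,z^*)\to0$ and $\mathcal A_\pi(t_n)\to0$ for every $t_n\to0$, then
$$\liminf_{n\to\infty}\ q^3\log^2n/n>0.$$

The standard evaluation of (1) factorizes one $q\times q$ matrix per observation. At the required number of neighbors, it costs at least order $n^2/\log^2n$ operations.

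## 4. Conclusions and Discussion

Under our assumptions, a response NNGP likelihood makes the SPGP report boundaries that the field does not have. The results concern the posterior itself, so better sampling cannot remove the effect. They do not contradict LSM's theorems, which use the exact likelihood. They are also asymptotic, and they do not cover the data-driven knots in LSM's simulation.

Several questions remain. The scale $h_n$ is sharp, but we do not claim that the number of neighbors in Corollary 1 suffices. For growing $q$, we treat only grid knots, and we bound the extent of the boundary rather than the fraction of mislabeled observations. Finally, the proofs do not apply when the approximation is made to the latent field or when the conditioning sets include distant points. Both are natural candidates for a repair.

## Supplementary Materials

### S1. Reduction of the Likelihood

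Rescale so that $\tau^*=1$, and write $w_i=w^*(s_i)$. Positive constants $c,C$ may change between occurrences and do not depend on $n,m,q$. We abbreviate "with probability tending to one" as whp. The expectation $\mathbb E$ is over the noise given the design. Throughout, $q^3\log^2n=o(n)$.

By union and Chernoff bounds, the following hold whp: $\max_i\varepsilon_i^2\le3\log n$; all locations are more than $n^{-2}$ apart; and, for every $t\ge n^{-1/2}$, at most $Cnt$ locations lie within $t$ of $\mathcal B^*$.

Let $\varphi$ be the standard normal density, and set
$$\Lambda_i(z,\theta)=\frac{p_\theta\{y_i\mid y_{N_i(z)}\}}{\varphi(\varepsilon_i)},\qquad Z=\int\prod_i\Lambda_i(z,\theta_{z_i})\,d\Pi .$$
Each $\Lambda_i$ has conditional mean one given the earlier responses, so every subproduct has mean one. Suppose a parameter set $\mathcal F$ and index sets $I=I(\pi,z)$ do not depend on the noise. Markov's inequality for $\int_{\mathcal F}\prod_{i\notin I}\Lambda_i\,d\Pi$ gives, whp,
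$$\widetilde\Pi_n(\mathcal F)\le \frac{n\,\Pi(\mathcal F)}{Z}\,\sup_{\mathcal F}\prod_{i\in I}\Lambda_i(z,\theta_{z_i}).\tag{S1}$$

**Neighbor radii.** Let $r_i=\max_{l\in N_i}|s_i-s_l|$ if $|N_i|=q$, and $r_i=2$ otherwise. For $t<2$, a set of diameter at most $t$ contains at most $q$ members of any one cluster with $r_i>t$. Otherwise the last of them would have $q$ predecessors within distance $t$. Hence, for any labeling with $k$ clusters and any $l$,
$$\#\{i:r_i>t\}\le Ckq/t^2,\qquad \#\{i:l\in N_i,\ t<r_i\le2t\}\le Cq.\tag{S2}$$
Let $W_z$ be the matrix with entries $q^{-1}\mathbb 1\{l\in N_i(z)\}$. Its row sums are at most one. By (S2), its column sums are at most $C\log n$. Its operator norm therefore satisfies $\|W_z\|^2\le C\log n$.

**The locally constant likelihood.** Put $e=W_z\varepsilon$, $\rho=q\sigma^2/(q\sigma^2+\tau^2)$, and $v=\tau^2(1+\rho/q)$. Define
$$\ell_i(z,\theta)=-\frac{\log v}{2}-\frac{\{\varepsilon_i-\rho e_i+(1-\rho)w_i\}^2}{2v}+\frac{\varepsilon_i^2}{2},$$
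$$\Gamma(\theta,w)=\frac{\log v}{2}+\frac{1+\rho^2/q+(1-\rho)^2w^2}{2v}-\frac12 .$$
Then $\mathbb E\ell_i\ge-\Gamma(\theta,w_i)$, with equality when $|N_i|=q$. Minimizing first over $\rho$ and then over $v$ gives
$$\Gamma(\theta,w)\ge\Gamma_0(w):=\frac12\log\left(1+\frac{w^2}{1+qw^2}\right),\tag{S3}$$
with equality only at $(\sigma^2,\tau^2)=(w^2,1)$. Note that $\Gamma_0\le1/(2q)$. Since $\Gamma$ increases with $w^2$, also $\Gamma\le1/(2q)$ when $\tau^2=1$ and $\sigma^2\ge w^2$.

*Lemma S1.* Whp, for all $k$ and all labelings with at most $k$ clusters,
$$\sum_i\sup_\theta|\log\Lambda_i-\ell_i|\le C\mathcal R_k,\qquad \mathcal R_k=kq^2\log^2n+\sqrt{nkq}\,\log n .$$
In particular, $\mathcal R_2=o(n/q)$.

*Proof.* Let $\lambda$ be the kriging weights and $\tau^2+V$ the conditional variance. Here $V$ is the smallest mean squared error of a linear predictor of the latent value. Comparison with the zero predictor and, when $|N_i|=q$, with the average gives
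$$a|\lambda|^2\le V\le C(q^{-1}+r_i^2).$$
Thus both $|\log\Lambda_i|$ and $|\ell_i|$ are at most $C(1+qr_i^2)\log n$.

Suppose now that $qr_i^2\le1$ and $\operatorname{dist}(s_i,\mathcal B^*)>r_i$. The vector $(\rho/q)\mathbf 1$ solves the kriging equations when $R_\phi\equiv1$. For the actual correlation, its residual has entries $O(r_i^2)$. The covariance matrix has eigenvalues at least $a$, so $\|\lambda-(\rho/q)\mathbf 1\|_1\le Cqr_i^2$. The conditional variance is therefore $v+O(qr_i^2)$, and the conditional mean is $\rho(w_i+e_i)+O(r_i+qr_i^2\sqrt{\log n})$. In all cases,
$$|\log\Lambda_i-\ell_i|\le C\log n\,\big[qr_i^2+r_i+\mathbb 1\{\operatorname{dist}(s_i,\mathcal B^*)\le r_i\}\big].$$

Dyadic summation in (S2) gives $\sum r_i^2\le Ckq\log n$ and $\sum r_i\le C\sqrt{nkq}$. For the indicators, let $t_0=\sqrt{kq/n}$. Indices with $r_i\le t_0$ contribute at most $Cnt_0$. Those with $t<r_i\le2t$ contribute at most $Ckq/t$, by the packing argument and the covering of $\mathcal B^*$. Summing over dyadic $t\ge t_0$ completes the proof. ∎

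For upper bounds, divide $\mathcal D$ into $M$ congruent square *tiles*, where $Mq=o(n)$. Choose $r$ and $D$ with $q\ll nr^2\ll D\ll n/M$. A superscript $0$ refers to the one-cluster labeling. Call $i$ *regular* if $r_i^0\le r$, the location $s_i$ is farther than $r$ from the sides of its tile, and at most $D$ observations lie within $2r$ of it.

By (S2) and Markov's inequality, all but $o_P(n)$ indices are regular. If $z$ is constant on a tile, then $N_i(z)=N_i^0$ for the regular indices in that tile.

*Lemma S2.* For each fixed $\eta\in(0,1)$,
$$\sum_{\text{tiles }Q}\ \sup_\theta\Big[\sum_{i\in Q\text{ regular}}\{\log\Lambda_i^0(\theta)+(1-\eta)\Gamma(\theta,w_i)\}\Big]_+=o_P(n/q).$$

*Proof.* By Lemma S1, we may replace $\log\Lambda_i^0$ by $\ell_i^0$. With sums over the $n_Q$ regular indices in $Q$, put $\omega_Q=\sum w_i^2$ and
$$X_1=\sum(\varepsilon_i^2-1),\qquad X_2=\sum w_i\varepsilon_i,\qquad X_3=\sum w_ie_i,$$
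$$X_4=\sum\varepsilon_ie_i,\qquad X_5=\sum(e_i^2-q^{-1}).$$
Expanding the square in $\ell_i^0$ gives
$$\sum(\ell_i^0+\Gamma)\le C\{|v-1||X_1|+(1-\rho)(|X_2|+|X_3|)+|X_4|+|X_5|\}.$$
Also $\sum\Gamma\ge c\{n_Q(v-1)^2+\omega_Q(1-\rho)^2\}$. Completing squares bounds the term for $Q$ by
$$C_\eta\{X_1^2/n_Q+(X_2^2+X_3^2)/\omega_Q+|X_4|+|X_5|\}.$$
We have $0\le\mathbb Ee_ie_l\le1/q$, and this covariance vanishes unless $|s_i-s_l|\le2r$. The second moments of $X_1,\dots,X_5$ are therefore at most $2n_Q$, $\omega_Q$, $D\omega_Q/q$, $n_Q/q$, and $2n_QD/q^2$. The expected sum over tiles is at most $C_\eta(MD+\sqrt{MnD})/q=o(n/q)$. ∎

*Lemma S3.* Let $P$ be a law of $(\pi,z)$ with $k$ clusters, depending only on the design, such that $P\le e^H\Pi$. Give each cluster a value $\theta_j^\circ=(\sigma_j^2,1)$, with $\sigma_j^2$ taken from a fixed finite subset of $(0,b)$. Then
$$\log Z\ge\mathbb E\mathcal L-H-O_P(\mathcal R_k),\qquad \mathcal L=\log\int\exp\Big\{\sum_i\ell_i(z,\theta_{z_i}^\circ)\Big\}dP .$$

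*Proof.* Restrict each $(\sigma_j^2,\tau_j^2)$ to lie within $n^{-2}$ of $\theta_j^\circ$. This costs $O(k\log n)$ in log prior mass and changes $\sum\ell_i$ by $o(1)$. Lemma S1 gives $\log Z\ge\mathcal L-H-C\mathcal R_k$ whp. The bound on $\|W_z\|$ gives $|\nabla_\varepsilon\mathcal L|\le C(\sqrt n+|\varepsilon|)\log n$. By the Gaussian Poincaré inequality, $\operatorname{var}\mathcal L\le\mathbb E|\nabla\mathcal L|^2\le Cn\log^2n$. ∎

Fix $\theta^\circ=(\sigma_0^2,1)$ with $\sup w^{*2}<\sigma_0^2<b$. A single cluster with this value yields
$$\log Z\ge-n/(2q)-o_P(n/q).\tag{S4}$$

### S2. Properties of the Spanning Tree Prior

A contiguous partition with $k\le\bar k$ clusters and $x$ between-cluster edges satisfies
$$\Pi(\pi)\ge\frac{(1-\kappa)^k}{m}\binom{m-1}{k-1}^{-1}\binom{|\mathcal E|}{x}^{-1}.\tag{S5}$$
Indeed, if those $x$ edges are the heaviest, Kruskal's algorithm spans every cluster before joining any two.

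For the rest of this section assume G1. We use the coupling with critical percolation, as in Aizenman et al. (1999). Call an edge *open* if its weight is below $1/2$, and *closed* otherwise. By Kruskal's algorithm, each open component is spanned by a subtree of $\mathcal T$. We need two standard facts (Grimmett 1999, Sections 2.2 and 11.7).

- *Harris inequality.* Increasing events are positively correlated, and so are decreasing events.
- *Russo–Seymour–Welsh (RSW) estimate.* For every $\xi\ge2$, the ring of eight $\xi\times\xi$ blocks of knots around a ninth contains an open circuit surrounding the ninth with probability at least an absolute constant. The same holds for a dual circuit crossing only closed edges of the ring.

*Lemma S4.* For every $\epsilon>0$ there are $c_\epsilon,C_\epsilon>0$ such that, for $m^{-1/2}\le t\le c_\epsilon$,
$$\Pi\{\mathcal A_\pi(t)>\epsilon,\ k\le c_\epsilon t^{-2}\}\le C_\epsilon e^{-c_\epsilon/t^2}.$$
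If $\kappa>0$, the number of knots outside the largest cluster is bounded in prior probability.

*Proof.* Use blocks of side $\xi=\lceil t\sqrt m\rceil$. Call a block *sealed* if the $5\times5$ array centered on it is surrounded by an open circuit whose open component stays within $K$ blocks of it. Apply RSW in disjoint concentric rings, seeking an open circuit in the inner rings and a closed dual circuit in the outer ones. For large $K=K(\epsilon)$, each block more than $K+1$ blocks from the border is sealed with probability at least $1-\epsilon/4$.

A tree path cannot leave the inside of a circuit without meeting it. Hence all knots in the array of a sealed block are joined in $\mathcal T$ within $K$ blocks. If no edge is removed there, the block is farther than $t$ from $\partial\pi$.

The sealing events split into $O(K^2)$ classes, each consisting of independent events. By Hoeffding's inequality, the unsealed interior blocks have area at most $\epsilon/2$, except with the stated probability. Blocks near the border or a removed edge have area $O(Kt+K^2kt^2)$, which is at most $\epsilon/2$ for small $c_\epsilon$.

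For the second claim, the edges outside $\mathcal T$ form the maximum spanning tree of the planar dual. Apply the sealing argument to the dual at the lattice scale. With probability at least $1-\epsilon$, the two faces beside a given edge away from the border are joined by a dual tree path within $K$ steps of it. If that edge belongs to $\mathcal T$, removing it detaches $O(K^2)$ knots. Each removed edge is uniform among the $m-1$ tree edges, $|\mathcal E|\le2m$, and $k$ is bounded in probability. The claim follows. ∎

*Lemma S5.* Form a $g\times g$ array of blocks of side $\xi\ge2$, where $g=\lfloor\sqrt m/\xi\rfloor$. Let $\mathcal U_+$ and $\mathcal U_-$ be sets of blocks, each connected through shared sides. Suppose they are at least six blocks from each other and from the border, in the maximum norm. Then, with prior probability at least $cm^{-2}e^{-Cg^2}$, there are exactly two clusters, one containing $\mathcal U_+$ and the other $\mathcal U_-$. The constants do not depend on $\xi$.

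*Proof.* Require an open circuit in the ring of every block of $\mathcal U_+\cup\mathcal U_-$. Require a closed dual circuit in the ring of every block at distance three from $\mathcal U_+$. The two requirements use disjoint edges, so RSW and the Harris inequality give probability at least $e^{-Cg^2}$.

Circuits around adjacent blocks meet. The open circuits thus lie in open components $\mathcal C_+$ and $\mathcal C_-$. These are distinct, since an open path between them would enter a block at distance three and cross its dual circuit. They are spanned by disjoint subtrees, which some edge of $\mathcal T$ separates. With conditional probability at least $cm^{-2}$, this is the only edge removed. Each knot of $\mathcal U_\pm$ is enclosed by a circuit of $\mathcal C_\pm$, so by planarity it belongs to that component's cluster. ∎

### S3. The Gain from False Boundaries

We now improve the constant in (S4). For a symmetric matrix $Y$ with eigenvalues $\lambda_j$, let
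$$\Phi(Y)=\sum_j\min(\lambda_j^2,1)=\min_{Y'}\{\|Y-Y'\|_F^2+\operatorname{rank}Y'\}.$$
The equality follows from the Eckart–Young theorem. It implies $\Phi(Y_1+Y_2)\le2\Phi(Y_1)+2\Phi(Y_2)$.

The next lemma is a Sudakov-type bound for quadratic forms. Related bounds appear in Talagrand (2014) for suprema of Gaussian chaos and in Chu and Raginsky (2025) for soft maxima of Gaussian processes. The integration by parts is of the kind used by Nourdin, Peccati, and Viens (2014).

*Lemma S6.* Let $P$ be a law on a finite set, let the $A_z$ be symmetric matrices, and put $F_z=\varepsilon^{\mathsf T}A_z\varepsilon-\operatorname{tr}A_z$. Suppose that $5\le\zeta\le\Delta/4$ and $P^{\otimes2}\{\Phi(A_z-A_{z'})<\Delta\}\le e^{-\zeta}$. Then
$$\mathbb E\log\sum_zP(z)e^{F_z}\ge\sqrt{\zeta\Delta}/16.$$

*Proof.* The function $\psi(\beta)=\mathbb E\log\sum_zP(z)e^{\beta F_z}$ is convex and nonnegative. Let $\mu_\beta$ be the law of $(\varepsilon,z,z')$ when, given $\varepsilon$, the two indices are drawn independently with weights proportional to $P(z)e^{\beta F_z}$. Applying the identity $\mathbb E(F_zf)=\mathbb E\{(A_z\varepsilon)^{\mathsf T}\nabla f\}$ to these weights gives
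$$\psi'(\beta)=\beta\int|(A_z-A_{z'})\varepsilon|^2d\mu_\beta .$$
Moreover, $\mathrm{KL}(\mu_\beta\|\mu_0)=2\{\beta\psi'(\beta)-\psi(\beta)\}\le2\beta\psi'(\beta)$.

Let $\mathcal O=\{|(A_z-A_{z'})\varepsilon|^2\le\Delta/4\}$. Since
$$\mathbb Ee^{-|Y\varepsilon|^2}=\prod_j(1+2\lambda_j^2)^{-1/2}\le e^{-\Phi(Y)/2},$$
we have $\mu_0(\mathcal O)\le e^{-\zeta}+e^{-\Delta/4}\le2e^{-\zeta}$.

If $\mu_\beta(\mathcal O)\le1/2$, then $\psi'(\beta)\ge\beta\Delta/8$. Otherwise, the data processing inequality gives $\mathrm{KL}(\mu_\beta\|\mu_0)\ge(\zeta-\log2)/2-\log2\ge\zeta/4$, so $\psi'(\beta)\ge\zeta/(8\beta)$. At $\beta=\sqrt{\zeta/\Delta}\le1/2$, both bounds equal $\sqrt{\zeta\Delta}/8$. Convexity gives $\psi(1)\ge\psi'(\beta)/2$. ∎

For the rest of this section, assume the conditions of Theorem 1. We use two clusters, labeled $+$ and $-$, both with the value $\theta^\circ$. Then $\rho\to1$ and $v\to1$. Set
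$$\Psi(Y)=\rho(Y+Y^{\mathsf T})-\rho^2Y^{\mathsf T}Y,\qquad A_z=\Psi(W_z)/(2v).$$
We can write
$$\sum_i\ell_i=\mathbb E\sum_i\ell_i+F_z+(\text{a linear form in }\varepsilon)+\tfrac12(1-v^{-1})(|\varepsilon|^2-n).$$
The last term is centered and does not depend on $z$. Averaging over $\varepsilon$ and $-\varepsilon$, convexity shows that deleting the linear form cannot increase $\mathbb E\mathcal L$. Hence
$$\mathbb E\mathcal L\ge-\frac n{2q}+\mathbb E\log\int e^{F_z}dP.\tag{S6}$$

Choose $r_0=c_1\sqrt{q/n}$, with $c_1$ so small that every disc of radius $r_0$ has $p_s$-mass at most $q/(2n)$. Fix $c_2\in(0,1/2]$. A set of diameter at most $r_0$ is a *witness* for $(z,z')$ if it contains two groups of $\lceil c_2q\rceil$ observations such that $z$ is constant on their union, while $z'$ is $+$ on one group and $-$ on the other.

*Lemma S7.* For every sufficiently small fixed $\delta>0$, the following holds whp. Every pair $(z,z')$ with at least $\delta n/q$ disjoint witnesses satisfies $\Phi(A_z-A_{z'})\ge\delta^{7/4}n/q$.

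*Proof.* Call $i$ *crowded* if at least $q$ other observations lie within $r_0$ of it. Since $q\to\infty$, only $o_P(n)$ indices are crowded. Call row $i$ of $W_z$ *retained* if $i$ is not crowded and $r_i\le r_0/\delta$. Such a row has $r_i>r_0$ and $|N_i|=q$. Write $W_z=U+V$, where $U$ consists of the retained rows, and likewise $W_{z'}=U'+V'$.

By (S2), at most $C\delta^2n$ rows are discarded. Thus $\|V\|_F^2\le C\delta^2n/q$, and also $\|U\|^2\le C\log(1/\delta)$. Because $U$ and $V$ occupy different rows, $\Psi(W_z)=\Psi(U)+\Psi(V)$. Using $\Phi(V^{\mathsf T}V)\le\operatorname{tr}V^{\mathsf T}V$, we obtain
$$\Phi\{\Psi(V)\}\le C\delta^2n/q,\qquad\|\Psi(U)\|\le C\log(1/\delta).\tag{S7}$$
The same bounds hold for $U'$ and $V'$.

For a retained row $i$ of $W_z$, let $u_i=\#\{l\in N_i(z):z_l'\ne z_i'\}$. Put $\Omega=\sum(u_i/q)^2$, summed over retained rows.

Consider a witness with groups of size $p=\lceil c_2q\rceil$. For each of its $2p$ members, count the earlier members of the other group. These counts sum to $p^2$, so their squares sum to at least $p^3/2$. For a retained member, the count is at most $u_i$, because every predecessor within $r_0$ with the same $z$-label belongs to $N_i(z)$. For a discarded member it is at most $q$. Therefore
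$$\Omega\ge c_2^3\delta n/2-C\delta^2n\ge c\delta n .$$

Let $\mathcal P$ be the set of pairs $(i,l)$ counted by the $u_i$. The matrix $\Psi(U')$ vanishes on $\mathcal P$, since it links only observations with equal $z'$-labels. A retained set $N_j(z)$ contains both ends of at most $u_j(q-u_j)$ pairs in $\mathcal P$. It follows that
$$\sum_{(i,l)\in\mathcal P}\Psi(U)_{il}\ge\frac\rho q\sum_ju_j-\frac{\rho^2}{q^2}\sum_ju_j(q-u_j)\ge\rho\,\Omega .$$
Also $|\mathcal P|=\sum u_j\le q\sqrt{n\Omega}$. By the Cauchy–Schwarz inequality,
$$\|\Psi(U)-\Psi(U')\|_F^2\ge\rho^2\Omega^2/|\mathcal P|\ge c\delta^{3/2}n/q.$$
Finally, $\Phi(Y)\ge\|Y\|_F^2/\max(1,\|Y\|^2)$. Together with (S7), this gives
$$\Phi(A_z-A_{z'})\ge\left\{\frac{c\,\delta^{3/2}}{\log^2(1/\delta)}-C\delta^2\right\}\frac nq,$$
which suffices for small $\delta$. ∎

*Lemma S8.* There is $c_3>0$ such that $\log Z\ge-(1/2-c_3)n/q$ whp.

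*Proof. Step 1: From knots to observations.* For two-cluster partitions $\pi,\pi'$, let $\alpha(s),\alpha'(s)$ be the probabilities of assigning label $+$ at $s$. Call a set $B$ of diameter at most $r_0$ a *candidate* if
$$\int_B\alpha\alpha'p_s\ge2c_2q/n\quad\text{and}\quad\int_B\alpha(1-\alpha')p_s\ge2c_2q/n.$$

Take $j_0$ disjoint candidates, and sample the locations and both labelings. If more than half are not witnesses, then for one of the label pairs $(+,+)$ and $(+,-)$, at least $j_0/4$ candidates each contain fewer than $c_2q$ such observations. For a fixed collection of candidates, the total count is binomial. Chernoff and union bounds show that this event has probability at most $2^{j_0+1}e^{-c_2qj_0/16}\le e^{-j_0}$ for large $n$.

Put $\Delta=\delta^{7/4}n/q$, and let $\zeta\to\infty$ with $\zeta\le\Delta/4$. Suppose $P_0\le e^H\Pi$ is a nonrandom law on two-cluster partitions. Suppose also that two independent draws from it have at least $2\delta n/q$ disjoint candidates, except with probability $e^{-3\zeta}$.

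Extend $P_0$ to a law $P$ of $(\pi,z)$ by soft assignment. Averaged over the design, the probability of fewer than $\delta n/q$ disjoint witnesses is at most $2e^{-3\zeta}$. By Markov's inequality, the probability given the design is at most $e^{-\zeta}$ whp. Lemmas S3, S6, and S7, together with (S6), yield
$$\log Z\ge-\frac n{2q}+\frac{\sqrt{\zeta\Delta}}{16}-H-o_P(n/q).\tag{S8}$$
It remains to construct $P_0$.

*Step 2: Coarse grids.* Suppose $mq\le c_4n$, where $c_4$ is a small constant chosen below. Give the top row of knots label $+$ and the bottom row label $-$. Label the remaining knots by column parity. Let $P_0$ be the point mass at this contiguous partition. By (S5), we can take $H=Cm$.

Within $m^{-1/2}/10$ of the midpoint of a between-cluster edge, the two nearest knots are its endpoints. Since $L\ge2$, both labels have probability at least $2/(3L)$ there. These discs have total area bounded below. For small $c_4$, they contain at least $cn/q$ disjoint squares of side $r_0/3$, and these are candidates if $c_2$ is small.

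We may therefore fix $\delta$ independently of $c_4$ and take $\zeta=\Delta/4$. The gain in (S8) is $\Delta/32$. Choose $c_4$ so that $H\le\Delta/64$.

*Step 3: Fine grids.* Suppose $mq>c_4n$. Use blocks of side $\xi=\lceil K\sqrt{mq/n}\rceil$, where $K$ is a large constant. Then $\xi\ge K\sqrt{c_4}$ and $g^2\asymp n/(K^2q)$. The other constants in this step do not depend on $K$.

Away from the border, draw two interlocking combs one block wide. Their vertical teeth alternate between $+$ and $-$ at spacing 20, and each tooth stops 20 blocks short of the opposite spine. Between each $+$ tooth and the $-$ tooth to its right, mark every tenth row that meets both teeth. This gives at least $cg^2$ marked segments.

Number the columns of each segment from 0 to 20, and toss an independent fair coin for it. On heads, add blocks 1–7 to the $+$ comb. On tails, add blocks 7–19 to the $-$ comb. The resulting sets $\mathcal U_\pm$ always satisfy the hypotheses of Lemma S5.

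Let $P_0$ first toss the coins and then draw from the prior conditioned on the event in that lemma. Since $\log m=o(g^2)$, we can take $H=Cg^2$.

Except with probability $e^{-cg^2}$, at least one eighth of the segments show heads in a first draw and tails in a second. In such a segment, consider the horizontal strip occupying the middle third of its height, from the center of block 0 to the center of block 7. For large $K$, we have $\alpha=1$ throughout the strip. Also $\alpha'=1$ near its left end and $\alpha'=0$ near its right end.

The strip contains at least $cK$ disjoint rows of squares of side $r_0/3$. In each row, the $p_s$-weighted average of $\alpha'$ passes from one to zero. Some two adjacent squares therefore have averages at least $1/2$ and at most $1/2$, respectively. Their union is a candidate, for a value of $c_2$ independent of $K$.

There are thus at least $cKg^2$ disjoint candidates, and we can take $\delta=c/K$. This gives $\Delta\ge cK^{1/4}g^2$. Taking $\zeta$ to be a small multiple of $g^2$, we obtain
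$$\sqrt{\zeta\Delta}/16-H\ge(cK^{1/8}-C)g^2 .$$
For sufficiently large fixed $K$, this is at least a positive multiple of $n/q$. ∎

### S4. Proof of Theorem 1

(i) Since $\mathcal A_\pi$ is increasing, we may assume $t_n\to0$. Take $M=\lceil4/t_n\rceil^2$ tiles, so that $Mq=o(n)$. Call a tile *pure* if it is farther than $t_n/2$ from $\partial\pi$. Because $t_n\sqrt m\to\infty$, all observations in a pure tile receive the same label. Let $I$ be the set of regular indices in pure tiles.

If $\mathcal A_\pi(t_n)\le c_0$, the other tiles have total area at most $c_0$. The absolute deviations of the tile counts from their means sum to $O_P(\sqrt{Mn})=o_P(n)$. Hence $|I|\ge(1-Cc_0)n-o_P(n)$, uniformly over these partitions.

We have $2q\Gamma_0(w)\le1$, with limit one whenever $w\ne0$. Thus $\sum_i\{1-2q\Gamma_0(w_i)\}=o_P(n)$. Lemma S2 and (S3) now give, uniformly,
$$\sum_{i\in I}\log\Lambda_i\le-(1-\eta-Cc_0)\frac n{2q}+o_P(n/q).$$
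Choose $\eta$ and $c_0$ small relative to $c_3$. The result follows from (S1) and Lemma S8.

(ii) By passing to subsequences, it suffices to consider two cases. If $t_n\sqrt m\to0$, then $\mathcal A_\pi(t_n)\le Ct_n\sqrt m\to0$ for every partition.

If $t_n\sqrt m$ is bounded away from zero, then $t=\max(t_n,m^{-1/2})=o(h_n)$. This forces $h_n=\sqrt{q/n}$ eventually, and $t^{-2}\gg n/q\gg\bar k$. Apply (S1) with $I$ empty, together with (S4) and Lemma S4. Whp, the posterior probability is at most $C_\epsilon n\exp(n/q-c_\epsilon t^{-2})$, which tends to zero. ∎

### S5. Proof of Theorem 2

We first show that, for fixed $q$,
$$\log Z\ge-\sum_i\Gamma_0(w_i)-o_P(n).\tag{S9}$$
Divide $\mathcal D$ into $J\times J$ squares, with $J\ge2$ fixed. We construct a partition with $k=O(\sqrt n)$ clusters and prior mass $e^{-o_P(n)}$. Each cluster will be associated with a square, so that all but $o_P(n)$ observations lie in their cluster's square.

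Under G1, group the knots by square. There are $J^2$ clusters and $O(J\sqrt m)$ between-cluster edges, so (S5) applies. Only observations within $O(m^{-1/2})$ of a dividing line can be assigned to another square.

Under G2, define the *depth* of a knot as its distance from the dividing lines. Consider the components of the subgraph on knots of depth greater than $\gamma$. Each lies in one square. Call a component a *seed* if it contains a knot of depth greater than $2\gamma$. Since the full graph is connected, each seed contains a knot with depth in $(2\gamma,3\gamma]$.

Two such knots at distance less than $\gamma$ belong to the same seed. In the radius graph they are adjacent. In the Delaunay graph, the Voronoi cells crossed by their segment give a path inside the disc having that segment as diameter (Dobkin, Friedman, and Supowit 1990). There are therefore $O(J/\gamma)=o(\bar k)$ seeds.

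Grow the seeds into a contiguous partition by adding adjacent knots one at a time. Every between-cluster edge has both ends at depth at most $2\gamma$. There are $O_P(Jn^2\gamma^3)$ such edges, so (S5) again gives mass $e^{-o_P(n)}$.

Give each cluster $\tau^2=1$ and $\sigma^2=w^*(s)^2+1/J$, where $s$ is the center of its square. This is admissible for large $J$. The squares meeting $\mathcal B^*$ have area $O(1/J)$. Lemma S3, Jensen's inequality, and uniform continuity of $\Gamma$ give $\log Z\ge-\sum_i\Gamma_0(w_i)-\eta_Jn-o_P(n)$, where $\eta_J\to0$. This proves (S9).

(i) Use $M\asymp\sqrt n$ tiles, and let $D\to\infty$ slowly enough that $D\epsilon_n\to0$ and $D=o(\sqrt n)$. For each $z$ with $d(z,z^*)\le\epsilon_n$, fix a set $\mathcal X$ of at most $\epsilon_nn$ indices whose deletion makes the partitions agree. Outside $\mathcal X$, observations in $\mathcal D_j^*$ share one parameter $\vartheta_j$.

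Let $I$ consist of the regular indices in tiles missing $\mathcal B^*$ for which $\{i\}\cup N_i^0$ avoids $\mathcal X$. For these, $N_i(z)=N_i^0$. An observation belongs to $N_i^0$ for at most $D$ regular indices $i$. Hence $|I^c|=o_P(n)$ uniformly.

Since $\sum_i\sup_\theta(\ell_i^0)^2=O_P(n)$, Lemma S1 and the Cauchy–Schwarz inequality show that any $o_P(n)$ of the terms $\log\Lambda_i^0$ contribute $o_P(n)$. Lemma S2 therefore gives
$$\sum_{i\in I}\log\Lambda_i\le-(1-\eta)\sum_j\sum_{s_i\in\mathcal D_j^*}\Gamma(\vartheta_j,w_i)+o_P(n).$$
Let $n_j$ be the number of observations in $\mathcal D_j^*$, and let $\bar w_j^2$ be their average of $w_i^2$. As $\Gamma$ is affine in $w^2$, the inner sum is at least $n_j\Gamma_0(\bar w_j)$.

The function $\Gamma_0$ is strictly concave in $w^2$. By Jensen's inequality and the law of large numbers, $\sum_jn_j\Gamma_0(\bar w_j)\ge\sum_i\Gamma_0(w_i)+cn$ whp. Taking $\eta$ small and applying (S1) and (S9) proves (i).

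(ii) Use the $m$ grid squares as tiles. Since $L=1$, the labels are constant on each tile. With $I$ the set of regular indices, Lemma S2 gives
$$\sum_{i\in I}\log\Lambda_i\le-(1-\eta)\sum_i\Gamma(\theta_{z_i},w_i)+o_P(n).$$
If $n^{-1}\sum_i|\sigma_{z_i}^2-w_i^2|>\epsilon$, at least $\epsilon n/(2b)$ terms exceed $\epsilon/2$. By compactness and uniqueness in (S3), each such term has $\Gamma-\Gamma_0\ge c_\epsilon>0$. The first assertion follows from (S1) and (S9), with $\eta$ small.

Now suppose the level sets have zero area, and fix $\delta>0$. By the Glivenko–Cantelli theorem, there is $\epsilon'>0$ such that whp no interval of length $2\epsilon'$ contains more than $\delta n/2$ of the $w_i^2$. A cluster with $\delta n$ observations would force $n^{-1}\sum_i|\sigma_{z_i}^2-w_i^2|\ge\delta\epsilon'/2$. Thus the largest share tends to zero.

Let $p_1$, $p_2$, and $p_{12}$ be the fractions of pairs grouped together by $z$, by $z^*$, and by both. The adjusted Rand index is
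$$\frac{p_{12}-p_1p_2}{(p_1+p_2)/2-p_1p_2}.$$
It tends to zero because $p_{12}\le p_1\to0$, while $p_2$ has a positive limit. ∎

### S6. Proofs of Proposition 1 and Corollary 1

For Proposition 1, let $\mathcal F_0$ be the prior event that $k=1$ and the latent field satisfies $\sup w^2<b$. Its probability is bounded below, since $\mathbb P(k=1)\ge\kappa$. The data follow the exact model conditioned on $\mathcal F_0$. For any parameter event $\mathcal F$, the expected value of $\Pi_n(\mathcal F)$ given the design is therefore at most $\Pi(\mathcal F)/\Pi(\mathcal F_0)$.

It thus suffices to prove both limits under the prior. Lemma S4, with $t=\max(t_n,m^{-1/2})$, gives $\mathcal A_\pi(t_n)\to0$. It also shows that only $O_P(1)$ knots lie outside the largest cluster. Each knot can attract an expected fraction $O(1/m)$ of the observations, so $d(z,z^*)\to0$.

Finally, Matérn paths with $\nu>1$ are continuously differentiable. They are nonzero almost everywhere by Fubini's theorem. Their squares are almost surely nonconstant, because the values at two distinct locations have a nondegenerate Gaussian law. ∎

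If the conclusion of Corollary 1 failed, there would be a subsequence along which $q^3\log^2n/n\to0$ and $q$ is either constant or tends to infinity. The proofs above apply along subsequences. In the first case, Theorem 2(i) contradicts $d(z,z^*)\to0$. In the second, Theorem 1(i) with $t_n=\sqrt{h_n}$ contradicts $\mathcal A_\pi(t_n)\to0$. ∎
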